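# Capacity-free error bounds for convex Tikhonov regularization with geometrically beta-mixing observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou, Chen and Xu (2011) bounded the excess risk of Tikhonov regularization with $m$ stationary, geometrically $\beta$-mixing observations, using covering numbers and an effective sample size of order $\sqrt m$. We replace $\sqrt m$ by $m_e=m/\tau$, where $\tau$ is the mixing time. We also allow the covering to use convex sets of any size on which the loss is close to a convex Lipschitz loss and the regularizer is uniformly convex. For a convex $\kappa$-Lipschitz loss and a strongly convex regularizer with parameter $\lambda$, no capacity condition remains: the sample error is at most $C\kappa^2(t+\ln m_e)/(\lambda m_e)$ with probability $1-e^{-t}$, for $m_e\ge8$ and $1\le t\le m_e/\ln^3m_e$. When also $t\ge\ln m_e$, this is the minimax order of the regularized excess risk. In expectation the logarithm disappears, and summable mixing coefficients suffice.

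## 1. Introduction

Tikhonov regularization is often applied to dependent data, such as trajectories of Markov chains and hidden Markov models. Geometric $\beta$-mixing is a standard description of such data. Zou et al. (2011, Theorem 3) treated a bounded Lipschitz loss under this condition. They assumed that the ball $\{\Omega\le R^\theta\}$ of the regularizer has sup-norm entropy at most $C_0(R/\varepsilon)^{2d/p}$. For $1\le t\lesssim\sqrt m$, they bounded the excess risk, with probability $1-e^{-t}$, by

$$D(\lambda)+c\sqrt{\frac{t}{m^{(\beta)}}}+c\left(\frac{R^{2d/p}}{m^{(\beta)}}\right)^{p/(2p+2d)},\qquad m^{(\beta)}\asymp\sqrt m. \tag{1}$$

Here $D(\lambda)$ is the regularization error and $R\asymp\lambda^{-1/\theta}$.

Sharper capacity-based estimates are known. Steinwart and Christmann (2009) proved a localized oracle inequality, and Hang et al. (2016) reached the effective sample size $m/\ln^2m$. Doukhan et al. (1995), Deb and Mukherjee (2024) and Dedecker et al. (2026) developed chaining under mixing. Ziemann et al. (2024) removed the mixing time from the leading term for the square loss under a norm comparison condition. All these results rest on uniform convergence, which can fail for convex Lipschitz losses even with independent data (Shalev-Shwartz et al., 2009).

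Stability arguments avoid uniform convergence (Bousquet and Elisseeff, 2002). For independent data and strongly convex objectives, Klochkov and Zhivotovskiy (2021) obtained the order $t\ln m/(\lambda m)$, building on Feldman and Vondrák (2019) and Bousquet et al. (2020). We recall a recent announcement removing this logarithm, which we have not verified, and we claim no novelty for independent data. For $\beta$-mixing data, the closest result we know is that of Mohri and Rostamizadeh (2010), whose deviation term is no smaller in order than $1/(\lambda\sqrt m)$. Fu et al. (2023) obtained sharper bounds under $\psi$-mixing, which excludes even Gaussian autoregressions. Agarwal and Duchi (2013) treated averaged online iterates rather than the Tikhonov minimizer.

For a convex Lipschitz loss and a strongly convex regularizer, we prove the order $\tau(t+\ln m)/(\lambda m)$ under geometric $\beta$-mixing, for $t$ up to $m_e/\ln^3m_e$. If $D(\lambda)=O(\lambda)$, the learning rate is $\sqrt{\ln m/m}$, whereas (1) and the bound of Mohri and Rostamizadeh give at best $m^{-1/4}$. Our theorem also covers bounded nonconvex losses through a covering number that counts nearly convex pieces. In this form it contains (1), with $m$ in place of $m^{(\beta)}$.

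Section 2 fixes the setting. Section 3 proves two probability inequalities. Section 4 derives the error bounds and a lower bound, and Section 5 concludes.

## 2. Preliminaries

Let $(z_i)_{i\in\mathbb Z}$ be a stationary sequence in a Polish space $Z$. The letter $C$ denotes universal constants that may change from line to line. The distance between two laws is $\sup_B|P(B)-P'(B)|$.

**Definition 1.** The coefficient $\beta(k)$ is the distance between the joint law of $((z_i)_{i\le0},(z_i)_{i\ge k})$ and the product of its two marginals.

**Assumption 1.** There are $\mu\ge1$ and $0<\alpha<1$ such that $\beta(k)\le\mu\alpha^k$ for $k\ge1$.

Under Assumption 1 put

$$\tau=\left\lceil\frac{1+\ln\mu}{\ln(1/\alpha)}\right\rceil,\qquad m_e=\frac m\tau,$$

so that $\beta(k\tau)\le e^{-k}$. We assume $m_e\ge8$ throughout.

**Remark 1.** Consider $\nu$ successive groups of coordinates, with time lags at least $k$ between groups. By the triangle inequality, their joint law is within $(\nu-1)\beta(k)$ of the product law. Consequently, for three such groups $U,V,W$, the law of $(V,(U,W))$ is within $3\beta(k)$ of the product of the laws of $V$ and $(U,W)$.

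Let $\mathcal H$ be a hypothesis space and $\Omega:\mathcal H\to[0,\infty)$ a regularizer. Losses $\ell(f,z)$ are assumed bounded below, and measurable and integrable in $z$. For $S=(z_1,\dots,z_m)$ write

$$\mathcal E(f)=E\ell(f,z_1),\qquad \mathcal E_m(f)=\frac1m\sum_{i=1}^m\ell(f,z_i),\qquad \Delta=\mathcal E-\mathcal E_m .$$

For $\lambda>0$, the algorithm returns a measurable minimizer, assumed to exist,

$$f_{S,\lambda}\in\arg\min_{f\in\mathcal H}\{\mathcal E_m(f)+\lambda\Omega(f)\}.$$

Let $\mathcal E(f^*)$ be the minimal risk. We bound the quantity

$$\mathcal R(f)=\mathcal E(f)-\mathcal E(f^*)+\lambda\Omega(f),$$

which dominates the excess risk.

**Definition 2.** The regularization error of a fixed $f_\lambda\in\mathcal H$ is $D(\lambda)=\mathcal R(f_\lambda)$.

The minimizing property gives

$$\mathcal R(f_{S,\lambda})\le D(\lambda)+\{\Delta(f_{S,\lambda})-\Delta(f_\lambda)\}. \tag{2}$$

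The term in braces is the sample error.

**Assumption 2.** $\mathcal H$ is a nonempty closed convex subset of a separable Banach space. Each $\ell(\cdot,z)$ is convex and $\kappa$-Lipschitz, with $\kappa>0$. The regularizer is lower semicontinuous and, for some $\theta\ge2$,

$$\Omega(sf+(1-s)g)\le s\Omega(f)+(1-s)\Omega(g)-s(1-s)\|f-g\|^\theta,\qquad 0\le s\le1 .$$

The basic example is $\Omega(f)=\|f\|^2$ in a Hilbert space, with $\theta=2$. The loss may depend on the whole function $f$, not only on one of its values. Under Assumption 2 we take $f_\lambda$ to minimize $\mathcal E+\lambda\Omega$, and we put

$$\gamma=\left(\frac{\kappa^\theta}{\lambda m_e}\right)^{1/(\theta-1)}. \tag{3}$$

Uniform convexity makes minimizing sequences Cauchy, so the minimizers used under Assumption 2 exist and are unique. They are measurable, being limits of approximate minimizers chosen from a countable dense subset of the graph of $\Omega$.

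**Definition 3.** Fix $\theta$, and let $\kappa>0$ and $\varepsilon\ge0$. A set $\mathcal H'\subset\mathcal H$ is a *$(\kappa,\varepsilon)$-convex piece* if there is a loss $\ell'$ such that $|\ell-\ell'|\le\varepsilon$ on $\mathcal H'\times Z$ and $(\mathcal H',\ell',\Omega)$ satisfies Assumption 2. For $\kappa=0$ we replace Assumption 2 by the requirement that $\ell'(f,z)$ not depend on $f$; we then allow any $\theta\ge1$ and set $\gamma=0$. The *convex covering number* $\mathcal N_\kappa(B,\varepsilon)$ is the least number of such pieces covering $B$.

**Remark 2.** Under Assumption 2, $\mathcal N_\kappa(\mathcal H,0)=1$. If $\ell$ is merely $L$-Lipschitz in the sup norm, then $\mathcal N_0(B,\varepsilon)$ is at most the ordinary covering number of $B$ at radius $\varepsilon/(2L)$. Indeed, on the intersection of $B$ with one ball, take $\ell'(f,z)=\ell(g,z)$ for a fixed member $g$.

## 3. Refined probability inequalities

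Group the observations into blocks $\zeta_i=(z_{(i-1)\tau+1},\dots,z_{i\tau})$. Under Assumption 1, the mixing coefficients $b(k)$ of the block sequence satisfy

$$b(k)\le e^{1-k},\qquad \sum_{k\ge1}b(k)\le2. \tag{4}$$

Let $n$ be the power of two in $[m_e,2m_e)$. For $A\subset[n]=\{1,\dots,n\}$, write $\zeta_A=(\zeta_i)_{i\in A}$ and $A^c=[n]\setminus A$. Lipschitz conditions on functions of the blocks refer to the Hamming distance $d_H$. If the $g_i$ are centered and $|g_i|\le1$, then

$$E\Big(\sum_{i\in A}g_i(\zeta_i)\Big)^2\le|A|\Big(1+4\sum_kb(k)\Big)\le9|A|. \tag{5}$$

We begin with three lemmas, of which the first two are known.

**Lemma 1** (Goldstein, 1979; see Rio, 2017, Theorem 5.1). *Let $U=(\zeta_1,\dots,\zeta_h)$ and $V=(\zeta_{h+1},\dots,\zeta_{2h})$. On an extended probability space there is a copy $V^*$ of $V$, independent of $U$, such that $P(V_i\ne V_i^*\text{ for some }i\ge k)\le b(k)$ for all $k\ge1$.*

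Thus $T=d_H(V,V^*)$ satisfies $P(T\ge k)\le b(k)$. By (4), $ET\le2$ and $Ee^{T/2}\le1+e^{1/2}\le e$.

**Lemma 2** (conditional entropy inequality). *Let $Q$ have a bounded density with respect to $P$. Let $\mathcal G'\subset\mathcal G$ be $\sigma$-algebras, on which the relative entropies of $Q$ with respect to $P$ are $K'$ and $K$. For bounded $\mathcal G$-measurable $Y$,*

$$E_QY\le K-K'+E_Q\ln E[e^Y\mid\mathcal G'].$$

**Proof.** Let $\varphi,\varphi'$ be the densities on $\mathcal G,\mathcal G'$. The variable $e^Y\varphi'/(\varphi E[e^Y|\mathcal G'])$ has $Q$-mean at most 1. Apply Jensen's inequality to its logarithm. ∎

The next proof uses dyadic recursion, which Merlevède et al. (2009) used for sums.

**Lemma 3.** *Let Assumption 1 hold, and let $q=2^a$ and $N=2^jq$ with integers $a\ge1$, $j\ge0$. Then $\zeta=(\zeta_1,\dots,\zeta_N)$ can be coupled with a vector $\zeta^*$ so that*

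$$E\exp\frac{d_H(\zeta,\zeta^*)-2q}{2a}\le1, \tag{6}$$

*and every measurable 1-Lipschitz $\psi$ satisfies*

$$\ln Ee^{s(\psi(\zeta^*)-E\psi(\zeta^*))}\le C_1Ns^2\qquad(0\le s\le c_12^{-j/2}). \tag{7}$$

*The constants $C_1,c_1>0$ are universal.*

**Proof.** We construct $\zeta^*$ as $q$ independent copies of $(\zeta_1,\dots,\zeta_{2^j})$, with

$$\ln Ee^{d_H(\zeta,\zeta^*)/(2a)}\le(2^a-1)/a .$$

For $a=1$ this is Lemma 1. For $a>1$, first make the two halves independent by Lemma 1. Then apply the coupling for $a-1$ to each half, with independent auxiliary randomness. The distance is at most $T+d'+d''$, with $d',d''$ independent. Hölder's inequality with weights $1/a$ and $1-1/a$ gives the bound $[1+2(2^{a-1}-1)]/a$. This proves (6).

Let $\Lambda_l(s)$ be the supremum of $\ln Ee^{s(\psi-E\psi)}$ over 1-Lipschitz functions of $(\zeta_1,\dots,\zeta_{2^l})$. Hoeffding's lemma gives $\Lambda_0(s)\le s^2/8$. Such bounds add over independent vectors, since integrating out one vector preserves the Lipschitz property in the others.

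In the notation of Lemma 1, $Y=\psi(U,V)-\psi(U,V^*)$ satisfies $|Y-EY|\le T+2$. From $e^x\le1+x+x^2e^{|x|}$ we get $\ln Ee^{s(Y-EY)}\le Cs^2$ for $0\le s\le1/4$. With $w_l=(l+1)^{-2}$, Hölder's inequality yields

$$\Lambda_l(s)\le2\Lambda_{l-1}\Big(\frac s{1-w_l}\Big)+\frac{Cs^2}{w_l}\qquad(l\ge1,\ 0\le s\le w_l/4).$$

Since $\prod_{l\ge1}(1-w_l)=1/2$, the argument stays below $2s$ under iteration. Hence, for $s\le w_j/8$,

$$\Lambda_j(s)\le C2^js^2\sum_{l\ge0}2^{-l}(l+1)^2\le C_12^js^2 .$$

Choose $c_1$ with $c_12^{-j/2}\le w_j/8$ for all $j$, and add over the $q$ independent copies. ∎

Fix $t\ge1$ and put $u=t+\ln n$. Let $q=2^a$ be the power of two in $[C_2u,2C_2u)$, where $C_2=\max\{4,2/(C_1c_1^2)\}$. If $q\le n$, write $n=2^Jq$. For $0\le j\le J$, let $\mathcal I_j$ be the partition of $[n]$ into consecutive *cells* of length $2^jq$.

Let $\mathcal B$ be any event determined by $\zeta_{[n]}$ with $P(\mathcal B)\ge e^{-t}$, and put $Q=P(\cdot\mid\mathcal B)$. Let $K(A)$ be the relative entropy of $Q$ with respect to $P$ on $\sigma(\zeta_{A^c})$. Then $K$ is nonincreasing in $A$, and $0\le K\le t$. As in Marton (1996), we obtain tail bounds from the implication

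$$E_QY\le x\text{ for every such }\mathcal B\quad\Longrightarrow\quad P(Y>x)<e^{-t}. \tag{8}$$

Indeed, otherwise $\mathcal B=\{Y>x\}$ gives a contradiction.

**Theorem 1.** *Let Assumption 1 hold and $q\le n$. Fix $A\subset[n]$ and $0\le j\le J$, and put $N=2^jq$. For each $I\in\mathcal I_j$, let $\psi_I$ be a measurable function of $\zeta_{A^c}$ with values in $[0,N]$. Suppose that, for all fixed values of the coordinates outside $I$, it is 1-Lipschitz in $\zeta_I$ and has mean at most $5\sqrt N$ under the marginal law of $\zeta_I$. Then*

$$\sum_{I\in\mathcal I_j}E_Q\psi_I^2\le C\Big\{n+N\sum_{I\in\mathcal I_j}[K(A)-K(A\cup I)]+2^{-j}nq+u^2\ln^2n\Big\}.$$

**Proof.** Fix $I$. Remove from $I$ its first $q$ indices, its last $q$ indices and the members of $A$. Call the remaining, possibly empty, set $O$. Put $y=\zeta_{(A\cup I)^c}$. Setting the first and last $q$ coordinates of $I$ equal to a fixed point turns $\psi_I$ into a function $\psi'(\zeta_O,y)$ with $|\psi_I-\psi'|\le2q$.

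Apply Lemma 3 to $\zeta_I$, and define

$$\rho_I=E[d_H(\zeta_I,\zeta_I^*)\mid\zeta_O],\qquad \bar\psi(y)=E\psi'(\zeta_O^*,y),\qquad X_I=(\psi'(\zeta_O,y)-\bar\psi(y)-\rho_I)_+ .$$

In the second formula $y$ is held fixed. By (6), $Ed_H\le2q$, so $\bar\psi\le5\sqrt N+4q$. Therefore

$$\psi_I\le X_I+\rho_I+5\sqrt N+6q. \tag{9}$$

*Bound on $X_I$.* First fix $y$ and give $\zeta_O$ its marginal law. The Lipschitz property gives $\psi'(\zeta_O,y)-\rho_I\le E[\psi'(\zeta_O^*,y)\mid\zeta_O]$. Use Jensen's inequality, (7) and Markov's inequality with $s=\sqrt{2x/(C_1N)}$ to obtain

$$P(X_I^2>8C_1Nx)\le e^{-2x}\qquad(0<x\le u). \tag{10}$$

This $s$ is admissible by the choice of $C_2$. Thus $Y=\min\{X_I^2/(8C_1N),u\}$ satisfies $Ee^Y\le2$ for each fixed $y$.

Now return to the joint law. Let $\omega(y)$ be the distance between the conditional law of $\zeta_O$ given $y$ and its marginal law. By Remark 1 and (4), $E\omega\le3e^{-q}$. Since $E[e^Y|y]\le2+e^u\omega(y)$ and $Q\le e^tP$,

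$$E_Q\ln E[e^Y\mid y]\le\ln(2+3e^{t+u-q})\le2 .$$

Lemma 2 gives $E_QY\le2+K(A)-K(A\cup I)$. Also, by (10),

$$Q(X_I^2>8C_1Nu)\le e^t(e^{-2u}+3e^{-q})\le4n^{-2}.$$

As $X_I\le n$, we conclude that

$$E_QX_I^2\le8C_1N\{2+K(A)-K(A\cup I)\}+4. \tag{11}$$

*Bound on $\rho_I$.* Put $v_I=(\rho_I-2q)_+/(2a)$ and $\bar v_I=\min\{v_I,4u\}$. By (6) and Jensen's inequality, $Ee^{v_I}\le2$. Using $e^x\le1+xe^x$ and $x^2e^{x/2}\le3e^x$ for $x\ge0$, we get

$$Ee^{\bar v_I^2/(8u)}\le1+\frac{E[v_I^2e^{v_I/2}]}{8u}\le1+\frac1u .$$

There are $\nu=n/N$ cells. By Remark 1, the joint law of the $v_I$ is within $ne^{-q}$ of the product law. Markov's inequality under the product law and a union bound for the truncation give

$$P\Big(\sum_Iv_I^2>8\nu+24u^2\Big)\le e^{-3u}+ne^{-q}+2ne^{-4u}\le4e^{-3u}.$$

This event has $Q$-probability at most $4n^{-2}$, and always $\sum_I\rho_I^2\le n^2$. Since $a\le\min\{q,\log_2n\}$,

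$$\sum_IE_Q\rho_I^2\le C(\nu q^2+u^2\ln^2n). \tag{12}$$

Combine (9), (11) and (12), noting that $\nu N=n$ and $\nu q^2=2^{-j}nq$. ∎

**Corollary 1.** *Let Assumption 1 hold, let $g:Z\to[-M,M]$ be measurable, and let $1\le t\le m_e/\ln^3m_e$. With probability at least $1-e^{-t}$,*

$$\Big|\frac1m\sum_{i=1}^mg(z_i)-Eg(z_1)\Big|\le CM\sqrt{t/m_e}.$$

**Proof.** Put $\psi=|\sum_{i\le m}(g(z_i)-Eg(z_1))|/(2M\tau)$. In the stated range, $u^2\ln^2n\le Cnt$. If $q>n$, then $\psi^2\le q^2\le Cnt$. Otherwise, (5) allows us to apply Theorem 1 with $j=J$ and $A=\emptyset$, giving $E_Q\psi^2\le Cnt$. Now use (8). ∎

We turn to the sample error under Assumption 2. Rescale by setting $|f|=\kappa\|f\|/\gamma$ and

$$\ell_i(f)=\frac1{\gamma\tau}\sum_{(i-1)\tau<k\le\min(i\tau,m)}\ell(f,z_k),\qquad \bar\ell_i(f)=E\ell_i(f),\qquad \xi_i=\bar\ell_i-\ell_i .$$

Empty sums are zero. The functions $\ell_i,\bar\ell_i$ are convex and 1-Lipschitz for $|\cdot|$, so $\xi_i$ is 2-Lipschitz. To *erase* a set $A\subset[n]$ means to replace its losses by their means:

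$$F_A=\sum_{i\notin A}\ell_i+\sum_{i\in A}\bar\ell_i+\frac{\lambda m_e}\gamma\Omega,\qquad f_A=\arg\min_{\mathcal H}F_A .$$

Then $f_A$ depends only on $\zeta_{A^c}$, $f_\emptyset=f_{S,\lambda}$ and $f_{[n]}=f_\lambda$. By (3) and uniform convexity,

$$F_A(f)-F_A(f_A)\ge|f-f_A|^\theta. \tag{13}$$

For $A\subset A'$ put

$$\Gamma(A,A')=\sum_{i\in A'\setminus A}\{\xi_i(f_A)-\xi_i(f_{A'})\}.$$

The sample error equals $\gamma\,\Gamma(\emptyset,[n])/m_e$.

Part (i) of the next lemma is the usual stability estimate. Part (ii) refines the removal of a window around an observation used by Mohri and Rostamizadeh (2010).

**Lemma 4.** *Let Assumption 2 hold, and suppose $\sum_{k\ge1}b(k)\le2$.*

*(i) Changing or erasing one block moves $f_A$ by at most 1 in the norm $|\cdot|$. Moreover, $2|f_A-f_{A'}|^\theta\le\Gamma(A,A')$.*

*(ii) Fix the coordinates outside $A'$ arbitrarily, and give $\zeta_{A'}$ its marginal law. Then $E\Gamma(A,A')\le50|A'\setminus A|$.*

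**Proof.** (i) Adding (13) for two objectives $F,F'$ with minimizers $f,f'$ gives

$$2|f-f'|^\theta\le(F'-F)(f)-(F'-F)(f').$$

For $F_A,F_{A'}$ the right side is $\Gamma(A,A')$. If only one block is altered, it is at most $2|f-f'|$.

(ii) Fix $i\in A'\setminus A$, and put $A(k)=A\cup\{l\in A':|l-i|<k\}$. Then

$$\xi_i(f_A)-\xi_i(f_{A'})=\sum_{k\ge0}\{\xi_i(f_{A(k)})-\xi_i(f_{A(k+1)})\}.$$

By (i), the term with $k=0$ is at most 2, and the others are at most 4 in absolute value. For $k\ge1$, the only random blocks entering the two minimizers lie at distance at least $k$ from $i$. The term would have mean zero if $\zeta_i$ were independent of those blocks. By Remark 1, its mean is at most $8\cdot3b(k)$. Summing gives $2+48=50$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $1\le t\le m_e/\ln^3m_e$. With probability at least $1-e^{-t}$,*

$$\Delta(f_{S,\lambda})-\Delta(f_\lambda)\le C\gamma(t+\ln m_e).$$

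**Proof.** By (8), it suffices to prove $E_Q\Gamma(\emptyset,[n])\le Cnu$. If $q>n$, this follows from $\Gamma(\emptyset,[n])\le2n^2$. Assume $q\le n$.

Choose $W_j$ uniformly from $\mathcal I_j$ for $0\le j\le J$, independently of each other and of the data. Put $A_0=\emptyset$ and $A_{j+1}=A_j\cup W_j$. Let $\mathbb E$ denote expectation over these choices and over data with law $Q$. Define

$$t_j=\mathbb E[K(A_j)-K(A_{j+1})]\ge0,\qquad\text{so that}\qquad\sum_{j=0}^Jt_j\le t. \tag{14}$$

For $j\le J$, a given index lies outside $A_j$ with probability $\pi_j=\prod_{l<j}(1-2^{l-J})\ge1/4$. Set

$$\sigma_j=\frac1{\pi_j}\,\mathbb E\sum_{I\in\mathcal I_j}\sum_{i\in I\setminus A_j}\xi_i(f_{A_j\cup I}).$$

Then $\sigma_J=E_Q\sum_i\xi_i(f_{[n]})$, and Lemma 4(i) gives $E_Q\sum_i\xi_i(f_\emptyset)\le\sigma_0+2nq$. Hence

$$E_Q\Gamma(\emptyset,[n])\le2nq+\sum_{j<J}(\sigma_j-\sigma_{j+1}). \tag{15}$$

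Fix $j<J$, and let $\hat I\in\mathcal I_{j+1}$ be the cell containing $I\in\mathcal I_j$. The cell $W_j$ is independent of $A_j$ and differs from $I$ with probability $\pi_{j+1}/\pi_j$. Therefore

$$\sigma_j-\sigma_{j+1}=\frac1{\pi_{j+1}}\,\mathbb E\sum_{I\ne W_j}\sum_{i\in I\setminus A_j}\{\xi_i(f_{A_j\cup I})-\xi_i(f_{A_{j+1}\cup\hat I})\}. \tag{16}$$

Let $\chi_I$ be the absolute value of the inner sum divided by $2|f_{A_j\cup I}-f_{A_{j+1}\cup\hat I}|$, with $0/0=0$. Put $\delta(A,I)=|f_A-f_{A\cup I}|$. The triangle inequality, passing through $f_{A_j}$ and $f_{A_{j+1}}$, gives

$$\sigma_j-\sigma_{j+1}\le8\,\mathbb E\sum_{I\in\mathcal I_j}\chi_I\{\delta(A_j,I)+\delta(A_j,W_j)+\delta(A_{j+1},\hat I)\}. \tag{17}$$

With the random cells fixed, we check the hypotheses of Theorem 1 for both kinds of factor.

- The two minimizers in $\chi_I$ depend only on $\zeta_{(A_j\cup I)^c}$. Once these coordinates are fixed, $\chi_I=|\sum_{i\in I\setminus A_j}g_i(\zeta_i)|$, where each $g_i$ is centered and has oscillation at most 1. So $\chi_I$ is a function of $\zeta_{A_j^c}$, is at most $|I|$, and is 1-Lipschitz in $\zeta_I$. Its mean is at most $3\sqrt{|I|}$ by (5).
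- The function $\delta(A,I)$ depends only on $\zeta_{A^c}$. By Lemma 4(i), it is at most $|I|$ and is 1-Lipschitz in $\zeta_I$. With the outside coordinates fixed, Lemma 4 gives $E\delta(A,I)^\theta\le25|I|$. Since $\theta\ge2$, its mean is at most $5\sqrt{|I|}$.

Put $\Phi_j=n(1+t_j)+2^{-j}nq+u^2\ln^2n$. Since $W_j$ is uniform,

$$2^jq\;\mathbb E\sum_{I\in\mathcal I_j}[K(A_j)-K(A_j\cup I)]=nt_j,$$

and the same holds at level $j+1$. Theorem 1 thus yields

$$\mathbb E\sum_I\chi_I^2\le C\Phi_j,\qquad \mathbb E\sum_I\delta(A_{j+1},\hat I)^2\le C\Phi_{j+1},$$

$$\mathbb E\sum_I\delta(A_j,W_j)^2=\mathbb E\sum_I\delta(A_j,I)^2\le C\Phi_j .$$

By $2xy\le x^2+y^2$, the right side of (17) is at most $C(\Phi_j+\Phi_{j+1})$. From (14) and (15),

$$E_Q\Gamma(\emptyset,[n])\le C\{nq+n(J+1+t)+(J+1)u^2\ln^2n\}\le C(nu+u^2\ln^3n).$$

In the stated range of $t$ we have $u\ln^3n\le Cn$, which finishes the proof. ∎

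**Remark 3.** Enlarging the cell around each observation dyadically is the idea of Bousquet et al. (2020). On its own it charges the confidence parameter $t$ at every scale, which produces $t\ln n$. The extra erased cells $W_j$ make the charges telescope in (14), so that $t$ is paid once. This use of the entropy chain rule is akin to the pinning argument of Montanari (2008).

## 4. Estimates of the error

We can now state the main result.

**Theorem 3.** *Let the observations be stationary, and let $m_e\ge8$.*

*(i) Under Assumptions 1 and 2, for $1\le t\le m_e/\ln^3m_e$, with probability at least $1-e^{-t}$,*

$$\mathcal R(f_{S,\lambda})\le D(\lambda)+C\gamma(t+\ln m_e).$$

*In particular, for $\theta=2$,*

$$\mathcal E(f_{S,\lambda})-\mathcal E(f^*)\le D(\lambda)+C\,\frac{\kappa^2\tau\,(t+\ln(m/\tau))}{\lambda m}.$$

*(ii) Let Assumption 2 hold. In place of Assumption 1, let $\tau$ be any positive integer with $\sum_{k\ge1}\beta(k\tau)\le1$; any $\tau\ge\sum_k\beta(k)$ will do. Define $m_e$ and $\gamma$ with this $\tau$. Then*

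$$E\,\mathcal R(f_{S,\lambda})\le D(\lambda)+100\gamma .$$

*(iii) Let Assumption 1 hold, with $0\le\ell\le M$, $0\in\mathcal H$ and $\Omega(0)=0$. The loss need not be convex, and $f_\lambda\in\mathcal H$ is arbitrary. For $\kappa,\varepsilon\ge0$ put $\mathcal N=\mathcal N_\kappa(\{\Omega\le M/\lambda\},\varepsilon)$. If $t\ge1$ and $t'=t+\ln(2\mathcal N)\le m_e/\ln^3m_e$, then with probability at least $1-e^{-t}$,*

$$\mathcal R(f_{S,\lambda})\le D(\lambda)+4\varepsilon+2\kappa\Big(\frac{2\varepsilon}\lambda\Big)^{1/\theta}+C\gamma(t'+\ln m_e)+CM\sqrt{\frac{t'}{m_e}} .$$

**Proof.** Part (i) follows from (2) and Theorem 2.

For (ii), the blocks satisfy $b(1)\le1$ and $b(k)\le\beta((k-1)\tau)$ for $k\ge2$. So $\sum_kb(k)\le2$, and Lemma 4 gives $E\Gamma(\emptyset,[n])\le50n\le100m_e$. Now use (2). The stated sufficient condition on $\tau$ follows from the monotonicity of $\beta$.

For (iii), take a minimal covering by pieces $\mathcal H_k$ with losses $\ell^{(k)}$. Let $\Delta_k$ be the analogue of $\Delta$ for $\ell^{(k)}$. If $\kappa>0$, let $g_k$ and $\bar g_k$ minimize over $\mathcal H_k$ the regularized empirical and expected risks of $\ell^{(k)}$. If $\kappa=0$, let $g_k=\bar g_k$ be any fixed point of $\mathcal H_k$. By Theorem 2, Corollary 1 and a union bound, with probability at least $1-2\mathcal Ne^{-t'}=1-e^{-t}$, all $k$ satisfy

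$$\Delta_k(g_k)-\Delta_k(\bar g_k)\le C\gamma(t'+\ln m_e),\qquad \Delta(\bar g_k)-\Delta(f_\lambda)\le CM\sqrt{t'/m_e}. \tag{18}$$

Comparison with $0$ gives $\Omega(f_{S,\lambda})\le M/\lambda$, so $f_{S,\lambda}$ lies in some $\mathcal H_k$. It minimizes the regularized empirical risk of $\ell^{(k)}$ on that piece to within $2\varepsilon$. If $\kappa>0$, uniform convexity gives $\lambda\|f_{S,\lambda}-g_k\|^\theta\le2\varepsilon$, and hence

$$\Delta_k(f_{S,\lambda})-\Delta_k(g_k)\le2\kappa(2\varepsilon/\lambda)^{1/\theta}. \tag{19}$$

If $\kappa=0$, both sides of (19) vanish. Finally, $|\Delta-\Delta_k|\le2\varepsilon$ at $f_{S,\lambda}$ and at $\bar g_k$. Add (18) and (19), and use (2). ∎

**Remark 4.** Part (iii) contains (1). Under the hypotheses of Zou et al. (2011), take $\kappa=0$, $R=(M/\lambda)^{1/\theta}$ and $\varepsilon=(R^{2d/p}/m)^{p/(2p+2d)}$. Remark 2 gives $\ln\mathcal N\le cm\varepsilon^2$, with $c$ independent of $m$, $\lambda$ and $t$. For large $m$ and $t,R^{2d/p}\le m^{2/3}$, we obtain

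$$\mathcal E(f_{S,\lambda})-\mathcal E(f^*)\le D(\lambda)+c\sqrt{t/m}+c\,(R^{2d/p}/m)^{p/(2p+2d)} .$$

For large $m$, this range includes every case in which (1) applies and is nontrivial. Chaining does better when $\kappa=0$, so our contribution is the case $\kappa>0$.

For a nonconvex example with $\kappa>0$, let $\mathcal H$ be a ball of a separable Hilbert space, with $\Omega(f)=\|f\|^2$. Add to a convex Lipschitz loss any uniformly Lipschitz function of finitely many coordinates of $f$. Small cubes in those coordinates define convex pieces. Thus $\ln\mathcal N=O(\ln(1/\varepsilon))$, although the norm covering numbers may be infinite.

Substituting a value of $\lambda$ in Theorem 3(i) gives learning rates.

**Corollary 2.** *Under the hypotheses of Theorem 3(i), let $\theta=2$ and $D(\lambda)\le c\lambda^\eta$ with $0<\eta\le1$. Choose $\lambda=((t+\ln m_e)/m_e)^{1/(1+\eta)}$. With probability at least $1-e^{-t}$,*

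$$\mathcal E(f_{S,\lambda})-\mathcal E(f^*)\le(c+C\kappa^2)\left(\frac{t+\ln m_e}{m_e}\right)^{\eta/(1+\eta)} .$$

A standard two-point argument gives the corresponding lower bound for the regularized excess risk.

**Proposition 1.** *Let $\kappa,\lambda>0$, let $\tau\ge1$ be an integer, and let $2\le t\le m_e$. There is a problem satisfying Assumption 2 with $\theta=2$, together with two stationary two-state Markov chains satisfying Assumption 1 with this $\tau$, such that for every estimator $\hat f\in\mathcal H$, one of the chains gives*

$$P\Big\{\mathcal R(\hat f)\ge D(\lambda)+\frac{\kappa^2t}{96\lambda m_e}\Big\}>e^{-t}.$$

**Proof.** Put $r=\kappa/(2\lambda)$ and $h=\sqrt{t/(24m_e)}\le1/2$. Take $\mathcal H=[-r,r]$, $\Omega(f)=f^2$ and $\ell(f,z)=\kappa(r-zf)$ for $z=\pm1$. At each step, the chain keeps its state with probability $\alpha=e^{-1/\tau}$. Otherwise it draws a fresh sign, with mean $h$ for one chain and $-h$ for the other. Then $\beta(k)\le\alpha^k$ and

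$$\mathcal R(f)-D(\lambda)=\lambda(f\mp hr)^2 .$$

A wrong sign of $\hat f$ therefore costs at least $\lambda h^2r^2=\kappa^2t/(96\lambda m_e)$.

The redraw times have the same law for both chains. The expected number of draws, including the initial one, is at most $1+m/\tau\le2m_e$. So the relative entropy between the two sample laws is at most

$$2m_eh\ln\frac{1+h}{1-h}\le6m_eh^2=t/4 .$$

By the Bretagnolle–Huber inequality (Tsybakov, 2009, Theorem 2.2), every test errs under one of the laws with probability at least $\frac14e^{-t/4}>e^{-t}$. ∎

For $\theta=2$, Theorem 3(i) is thus optimal up to a universal constant when $\ln m_e\le t\le m_e/\ln^3m_e$. Taking $t=2$ shows that Theorem 3(ii) is also optimal.

**Remark 5.** Stationary $V$-geometrically ergodic Markov chains satisfy Assumption 1, and so do hidden Markov models driven by them (Vidyasagar, 2003). Theorem 3 therefore applies to both classes of examples considered by Zou et al. (2011).

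## 5. Conclusions

For a convex Lipschitz loss and a strongly convex regularizer, Tikhonov regularization with stationary, geometrically $\beta$-mixing observations has sample error of order at most $\kappa^2(t+\ln m_e)/(\lambda m_e)$ for $1\le t\le m_e/\ln^3m_e$, with no capacity condition. This order is minimax for the regularized excess risk once $t\ge\ln m_e$. For bounded nonconvex losses, it is enough to count nearly convex pieces.

We have not determined whether the additive $\ln m_e$ is needed for $1\ll t\ll\ln m_e$. We do not claim optimality for $\theta>2$ or for the nonconvex bound.
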